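# Median Optimal Dynamic Treatment Regimes: Minimax Rates and the Price of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Median optimal treatment regimes compare conditional medians, so the decision for a group is driven neither by a few of its members nor by other groups. We study the statistical cost of keeping both properties over $T\ge2$ decisions. Among recursive criteria that are monotone, location-scale equivariant and resistant to every minority, the only choice is to nest conditional medians.

We assume positivity and bounded Q-functions in known classes of log-cardinality at most $k$. The residual distribution functions have smoothness $s\ge1$, with densities bounded above, and bounded below near the median. For fixed $T$, in the worst case over such classes, we find three minimax rates up to constants. The rate is $n^{-s/(2s+T-1)}+(k/n)^{s/(s+T)}$ for the value of a given regime, $(k/n)^{s/(2s+T-1)}$ for the first-stage conditional effect, and $(k/n)^{1/(T+1)}$ for regret. A margin condition improves the regret only if its exponent exceeds $T-1$. All lower bounds hold in randomized trials, so uniform root-$n$ evaluation is lost at the second decision.

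We construct estimators that attain these rates. Q-learning by ordinary median regression does not: without a margin condition, its worst-case regret exponent is exactly $\frac12(\frac23)^{T-1}$, which is suboptimal for every $T\ge3$.

## 1 Introduction

A dynamic treatment regime chooses each of a sequence of treatments from the history observed so far. Most theory ranks regimes by their mean outcome (Murphy, 2003; Robins, 2004). Concern about skewed outcomes has led to regimes that maximize a marginal quantile instead (Linn et al., 2017; Wang et al., 2018; Lei and Qu, 2026).

Leqi and Kennedy (2021) identified a weakness in each approach and proposed two requirements:

- *Within-group robustness.* Extreme outcomes in a small part of a group should not determine its treatment. The mean fails this requirement.
- *Across-group fairness.* A group's treatment should not depend on how other groups respond. Marginal quantiles fail this requirement.

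For one decision, they met both by maximizing the average conditional median effect (ACME). They derived its efficiency bound, a root-$n$ estimator, and an estimator of the conditional median treatment effect (CMTE). Kallus and Oprescu (2023) and Jin and Syrgkanis (2025) give further one-stage theory for conditional quantile targets. Leqi and Kennedy left open time-varying treatments, as well as the analysis of learned policies under weaker margin conditions.

With several decisions, the two requirements lead to nested conditional medians. Recursive quantiles are known in economics and risk measurement (Cheridito and Stadje, 2009; de Castro and Galvao, 2019), and Jiang and Powell (2018) study their computation by stochastic approximation. Statistical guarantees for recursive criteria mostly concern conditional value-at-risk and related functionals (Du et al., 2023; Chen et al., 2023; Mortensen and Talebi, 2026). In those bounds the horizon affects the constant, sometimes exponentially, but not the power of $n$. We show that for medians it changes the power of $n$.

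Our main result (Section 5) is summarized below. Here $T\ge2$ is fixed, $\kappa=k/n$, and $\alpha\ge0$ is a margin exponent. The median rates are minimax under Assumptions 1–3, in the worst case over known classes of at most $e^k$ candidate Q-functions. The mean column gives standard upper bounds for a trial with bounded outcomes.

| Target | Mean | Nested median |
|---|---|---|
| Value of a given regime | $n^{-1/2}$ | $n^{-\frac{s}{2s+T-1}}+\kappa^{\frac{s}{s+T}}$ |
| First-stage conditional effect ($\alpha=0$) | $\kappa^{1/2}$ | $\kappa^{\frac{s}{2s+T-1}}$ |
| Regret | $\kappa^{\frac{1+\alpha}{2+\alpha}}$ | $\kappa^{\max\{\frac1{T+1},\,\frac{\alpha}{(\alpha+2)(T-1)}\}}$ |

Section 6 attains the value rate with a doubly robust-style estimator that needs no propensity or density estimates. Section 7 attains the other two rates by controlling a different moment of the error at each stage. It also shows that the exponent of ordinary median Q-learning decays geometrically in $T$.

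Several ingredients have precedents. Our lower bounds place the signal on rare trajectories, as do those of Du et al. (2023). The term $n^{-s/(2s+T-1)}$ has the form found by Chen and Gao (2025) for integrals over submanifolds of codimension $T-1$, although we assume no smoothness in the covariates. Selection by pairwise comparisons follows Birgé (2006) and Baraud et al. (2017). The value estimator combines balancing (Hirshberg and Wager, 2021), the approachability idea of Blackwell (1956), and the multiplicative update of Cesa-Bianchi et al. (2007).

## 2 Preliminaries

We observe $n$ independent copies of $Z=(X_1,A_1,\dots,X_T,A_T,Y)\sim\mathbb P$. The covariates $X_t$ lie in Euclidean spaces of arbitrary dimension, $A_t\in\{0,1\}$, and $Y\in\mathbb R$. Write $H_t=(X_1,A_1,\dots,X_t)$ and $S_t=(H_t,A_t)$. The conditional median is
$$m(V\mid W)=\inf\{v:\mathbb P(V\le v\mid W)\ge1/2\}.$$
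A single constant $L\ge2$ is used in all assumptions.

**Assumption 1.** Consistency and sequential exchangeability hold, and $\mathbb P(A_t=a\mid H_t)\ge1/L$ for all $t$ and $a$.

The first two conditions identify the transition laws under intervention with the observed ones (Robins, 1986). Our proofs use only the last condition, positivity.

**Additional notation.** We write $\mathbb P_n$ for a sample average. Both $\mathbb Pf$ and $\|f\|_q^q=\mathbb P|f|^q$ integrate over a new observation, while $\mathbb E$ also integrates over the training data. Constants in $\lesssim$ and $\asymp$, and generic constants $c,C>0$, depend only on $(T,s,L,\alpha)$. Throughout, $n\ge2T$, $1\le k\le n$, and
$$\kappa=k/n,\qquad q_t=2+(T-t)/s .$$

Fix an even $C^1$ kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for integers $1\le j<s$. Take $K\ge0$ if $s\le2$. Let
$$K_w(u)=w^{-1}K(u/w),\qquad \rho_w(u)=\int_0^uK_w(v)\,dv .$$
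Thus $\rho_w$ is a smooth version of $\operatorname{sign}/2$.

## 3 Target Policy & Value

A regime $d=(d_1,\dots,d_T)$ assigns treatment $d_t(H_t)$ at stage $t$.

**Definition 1.** Set $V^d_{T+1}=Y$ and, for $t=T,\dots,1$,
$$Q_t^d(S_t)=m(V^d_{t+1}\mid S_t),\qquad V_t^d(H_t)=Q_t^d(H_t,d_t(H_t)).$$
The *nested ACME* of $d$ is $\psi_d=\mathbb PV_1^d$.

For $T=1$ this is the ACME. Define $Q_t^*$ and $V_t^*$ by the same recursion with $V_t^*=\max_aQ_t^*(\cdot,a)$. The stage-$t$ CMTE and the median optimal regime are
$$\gamma_t=Q_t^*(\cdot,1)-Q_t^*(\cdot,0),\qquad d_t^*=\mathbb 1\{\gamma_t>0\}.$$

The median is monotone, so backward induction gives $V_t^d\le V_t^*=V_t^{d^*}$ for all $d$ and $t$. In particular, $d^*$ maximizes $\psi_d$. The decision $d_t^*(h)$ depends only on what can happen after history $h$, so it is fair across groups at every stage.

## 4 Policy Comparisons

### 4.1 Other Recursive Criteria

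Replacing $m$ in Definition 1 by any monotone functional of the conditional law also gives a fair regime. Robustness and equivariance remove this freedom. The following is a population version of an observation of Bassett (1991).

**Proposition 1.** Let $\Theta(W)$ be a real-valued functional of the law of $W$. Suppose that:

1. $W\le W'$ implies $\Theta(W)\le\Theta(W')$;
2. $\Theta(a+bW)=a+b\,\Theta(W)$ for $a\in\mathbb R$ and $b>0$;
3. for every $p<1/2$, $\sup\{|\Theta(W)|:\mathbb P(W\ne0)\le p\}<\infty$.

Then $\Theta(W)$ is a median of $W$.

### 4.2 Medians of the Final Outcome

One could instead compare conditional medians of $Y$ itself at each stage, assuming that later decisions are made in the same way. This rule is unstable.

Take $T=2$. Let $A_1=0$ give $Y\sim N(1/2,1)$, and let $A_1=1$ lead to two equally likely observed groups. The first has $Y\sim N(0,1)$. The second has $Y\sim N(1,1/4)$ under $A_2=0$ and $Y\sim N(1+\delta,4)$ under $A_2=1$.

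Under this rule the median after $A_1=1$ is $2/3$ if $\delta<0$, and $(1+\delta)/3$ if $\delta>0$. An arbitrarily small *improvement* in one treatment therefore lowers this median by about $1/3$ and reverses the first decision. No sample size resolves that decision uniformly in $\delta$.

### 4.3 Simple Illustration of the Role of the Horizon

Let $Y=X_2+\dots+X_T+\text{noise}$, with independent, symmetric, continuous terms. Raise the outcome by $\epsilon$ only when every $|X_t|$ is at most a constant multiple of $\epsilon$. Each successive median passes this shift backward, so the nested ACME rises by $\epsilon$.

Only a fraction of order $\epsilon^{T-1}$ of subjects is affected. Detecting the change thus requires $n\epsilon^{T+1}\gtrsim1$. The same perturbation moves the mean by only about $\epsilon^T$.

## 5 Minimax Bounds

**Assumption 2 ($s$-regularity of a regime $d$).** For every $t$, $|Q_t^d|\le L$. Almost surely, the conditional distribution function $G$ of $V^d_{t+1}-Q_t^d(S_t)$ given $S_t$ satisfies:

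1. $G$ has a density that is at most $L$ everywhere and at least $1/L$ on $[-1/L,1/L]$;
2. with $r=\lceil s\rceil-1$, its derivatives of orders $1,\dots,r$ are bounded by $L$, and $|G^{(r)}(u)-G^{(r)}(v)|\le L|u-v|^{s-r}$.

For $s=1$ the second condition follows from the first. The case $s=2$ is the stagewise form of the Lipschitz density condition of Leqi and Kennedy.

**Assumption 3 (Margin condition).** For all $t$ and $u>0$, $\mathbb P(|\gamma_t(H_t)|\le u)\le Lu^\alpha$.

Taking $\alpha=0$ imposes no restriction.

Let $\mathcal F=(\mathcal F_1,\dots,\mathcal F_T)$, where $\mathcal F_t$ is a known set of at most $e^k$ functions of $S_t$, each bounded by $L$. We consider two models, both subject to Assumption 1:

- In $\mathcal P_d(\mathcal F)$, the given regime $d$ is $s$-regular and $Q_t^d\in\mathcal F_t$ for all $t$.
- In $\mathcal P_*^\alpha(\mathcal F)$, the regime $d^*$ is $s$-regular, $Q_t^*\in\mathcal F_t$ for all $t$, and Assumption 3 holds.

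A supremum over $\mathcal F$ below also ranges over the covariate spaces.

**Theorem 1.** Fix $T\ge2$, $s\ge1$, $\alpha\ge0$, and $L\ge L_0(T,s)$, where $L_0(T,s)$ is a sufficiently large constant. Then
$$\sup_{\mathcal F,d}\ \inf_{\hat\psi}\ \sup_{\mathcal P_d(\mathcal F)}\mathbb E|\hat\psi-\psi_d|\ \asymp\ n^{-\frac s{2s+T-1}}+\kappa^{\frac s{s+T}},\tag{1}$$
$$\sup_{\mathcal F}\ \inf_{\hat\gamma_1}\ \sup_{\mathcal P^0_*(\mathcal F)}\mathbb E\|\hat\gamma_1-\gamma_1\|_1\ \asymp\ \kappa^{\frac s{2s+T-1}},\tag{2}$$
$$\sup_{\mathcal F}\ \inf_{\hat d}\ \sup_{\mathcal P^\alpha_*(\mathcal F)}\mathbb E(\psi_{d^*}-\psi_{\hat d})\ \asymp\ \kappa^{\max\left\{\frac1{T+1},\ \frac\alpha{(\alpha+2)(T-1)}\right\}}.\tag{3}$$
The lower bounds hold even when treatments are assigned by fair coins and the covariate law is known.

All proofs are in Appendix A. The theorem has three main consequences.

First, the one-stage root-$n$ theory does not carry over. The first term of (1) comes from two distributions whose Q-functions lie in a fixed Hölder ball of order $s$. Since $s$ is arbitrary, no finite Hölder smoothness of the Q-functions restores uniform root-$n$ estimation. The second term takes over once $k$ exceeds $n^{(s-1)/(2s+T-1)}$.

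Second, smoother residuals help evaluation but do not reduce regret. A learned regime can make its mistakes on a very thin set even when the optimal value functions are linear.

Third, the margin condition is much less useful than it is for the mean. It has no effect on the rate for $\alpha\le T-1$, and the exponent stays below $1/(T-1)$ for every $\alpha$.

## 6 Estimation of the Nested ACME

### 6.1 Construction of the Estimator

A one-step correction would weight smoothed residual signs by products of inverse propensities and inverse densities. Our model places no structure on these functions of the history. We therefore choose weights sequentially so that they balance the possible errors of an initial estimator.

Fix $d$ and set
$$w=\max\{n^{-1/(2s+T-1)},\ \kappa^{1/(s+T)}\}.$$
Let $[x]_w$ denote $x$ truncated to $[-w,w]$, and let $I_t=\mathbb 1\{A_t=d_t(H_t)\}$. The procedure uses two constants $\lambda,\eta>0$.

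**Step 1 (Nuisance training).** From half of the sample, construct estimates $\hat V_t$ of $V_t^d$, for example as in Section 7.1. Put $\hat V_{T+1}=Y$ and $\hat U_t=\hat V_{t+1}-\hat V_t$. Give mass one to each element of
$$\mathcal H_t=\{\pm[\hat V_t-f(\cdot,d_t(\cdot))]_w:\ f\in\mathcal F_t\}.$$

**Step 2 (Sequential balancing).** Process the remaining observations one at a time. Let $\bar h_t$ be the average of $\mathcal H_t$ weighted by the current masses. For the current observation, set $B_0=1$ and compute
$$g_t=2L^2I_t\,\mathbb 1\{B_{t-1}\bar h_t(H_t)>0\},\qquad B_t=B_{t-1}g_tK_w(\hat U_t),\qquad t=1,\dots,T.$$
Record the score
$$\xi=\hat V_1+\sum_{t=1}^TB_{t-1}g_t\,\rho_w(\hat U_t).$$
Then multiply the mass of each $h\in\mathcal H_t$ by $1+y_t(h)$, where
$$y_t(h)=\eta w^{t-1}\Big\{(B_{t-1}-B_t)h(H_t)-\lambda|B_{t-1}|h(H_t)^2/w\Big\}.$$

**Step 3 (Averaging).** Let $\hat\psi_d$ be the average score, truncated to $[-L,L]$.

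### 6.2 Nested ACME of a Fixed Policy

**Theorem 2.** Let $\mathbb P\in\mathcal P_d(\mathcal F)$, and suppose $\mathbb E|\hat V_t-V_t^d|^{q_t}\lesssim\kappa$ for all $t$. If $\lambda$ is a sufficiently large constant and $\eta$ is then a sufficiently small constant,
$$\mathbb E|\hat\psi_d-\psi_d|\lesssim n^{-s/(2s+T-1)}+\kappa^{s/(s+T)}.$$

Theorem 3 below supplies such initial estimators throughout the model, so the upper bound in (1) needs no additional rate assumption.

## 7 Estimation of the CMTE & Policy Learning

### 7.1 Estimation of the Q-Functions

A median turns an $L_q$ error at one stage into an $L_{q+1/s}$ error at the preceding stage. The following procedure is built to retain that higher moment. Split the data into $T$ folds of nearly equal size and set $\hat V_{T+1}=Y$. For $t=T,\dots,1$, apply these steps to fold $t$.

**Step 1 (Pairwise comparison).** For $f,g\in\mathcal F_t$, let $u=|f(S_t)-g(S_t)|$ and
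$$\Lambda_t(f,g)=\operatorname{sign}(f-g)\,u^{q_t-1}\,\rho_{w(u)}\Big(\hat V_{t+1}-\frac{f+g}2\Big),\qquad w(u)=(c_0u)^{1/s}.$$
Set $\Lambda_t=0$ when $u=0$. Here $c_0>0$ is a sufficiently small constant.

**Step 2 (Selection).** Choose
$$\hat Q_t\in\arg\min_{g\in\mathcal F_t}\ \max_{f\in\mathcal F_t}\ \mathbb P_n\Lambda_t(f,g).$$

**Step 3 (Backward update).** For a given regime, put $\hat V_t=\hat Q_t(\cdot,d_t(\cdot))$. For the optimal regime, put $\hat V_t=\max_a\hat Q_t(\cdot,a)$.

**Theorem 3.** Suppose Assumption 1 holds and the target regime, either a given $d$ or $d^*$, is $s$-regular. Denote its Q-functions by $Q_t$; they need not belong to $\mathcal F_t$. Then
$$\mathbb E\|\hat Q_t-Q_t\|_{q_t}^{q_t}+\mathbb E\|\hat V_t-V_t\|_{q_t}^{q_t}\ \lesssim\ \kappa+\sum_{r=t}^T\min_{f\in\mathcal F_r}\|f-Q_r\|_{q_r}^{q_r}.$$

Let $\hat\gamma_t=\hat Q_t(\cdot,1)-\hat Q_t(\cdot,0)$. Since $1/q_1=s/(2s+T-1)$, positivity and Jensen's inequality give the upper bound in (2).

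**Remark 1.** The classes need not be closed under the median recursion. The approximation term allows infinite classes to be replaced by finite nets. For $s=1$ one may replace $\rho_{w(u)}$ by $\operatorname{sign}/2$, which leaves no tuning parameter.

### 7.2 Policy Learning

**Theorem 4.** Let $\mathbb P\in\mathcal P_*^\alpha(\mathcal F)$ and $\hat d_t=\mathbb 1\{\hat\gamma_t>0\}$, with $\hat\gamma_t$ from Section 7.1. For every $p\in[0,2]$ with $p+T\ge2$,
$$\mathbb E(\psi_{d^*}-\psi_{\hat d})\lesssim\kappa^{\frac{p+\alpha}{(2+\alpha)(p+T-1)}}.$$

For $T\ge2$, the choices $p=2$ and $p=0$ give the upper bound in (3). An $s$-regular regime is also $1$-regular, so the tuning-free procedure attains this rate without knowing $s$ or $\alpha$. For $T=1$, the choice $p=1$ gives the familiar exponent $(1+\alpha)/(2+\alpha)$ for the one-stage median regime.

### 7.3 Comparison with Median Q-Learning

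The natural alternative replaces Step 2 by median regression,
$$\hat Q_t\in\arg\min_{g\in\mathcal F_t}\mathbb P_n|\hat V_{t+1}-g(S_t)|,$$
with ties broken uniformly at random. Call the resulting regime $\hat d^{\,\mathrm{LAD}}$.

**Theorem 5.** Let $T\ge2$ and $\beta_T=\frac12(\frac23)^{T-1}$. Over $\mathcal P_*^0(\mathcal F)$, the expected regret of $\hat d^{\,\mathrm{LAD}}$ is $\lesssim\kappa^{\beta_T}$. Conversely, for $L\ge L_0(T,s)$ and all large $n$, there are classes with two elements each and a distribution in $\mathcal P_*^0(\mathcal F)$ for which it is $\gtrsim n^{-\beta_T}$.

Thus, for fixed $k$, median Q-learning needs order $\epsilon^{-2(3/2)^{T-1}}$ subjects to guarantee regret $\epsilon$, whereas order $\epsilon^{-(T+1)}$ suffices. This gap occurs with correctly specified models.

## 8 Discussion

Under the nested median criterion, each additional decision worsens the minimax exponents for evaluation, effect estimation and policy learning. Randomization does not remove this cost. The much larger cost paid by median Q-learning can be avoided.

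Our rates are worst-case over function classes, and particular classes can be easier. The constants depend on $T$, and the procedures enumerate the classes, so we make no claim of computational efficiency. Robustness holds stage by stage, and contamination can accumulate across stages, as it does for the remedian (Rousseeuw and Bassett, 1990). Confidence intervals and the sharp rate for estimating the optimal value remain open.

## Appendix A: Proofs

We repeatedly use two consequences of Assumption 2. If $U$ has distribution function $G$, then $G(0)=1/2$ and
$$|G(v)-1/2|\ge|v|/(2L^3)\qquad\text{for }|v|\le2L.\tag{4}$$
By Fubini's theorem, Taylor's theorem and the vanishing moments of $K$, for all $v$ and $w>0$,
$$\mathbb E\rho_w(U-v)=\int K(x)\{1/2-G(v+wx)\}\,dx=1/2-G(v)+O(w^s).\tag{5}$$
Lemmas 1–4 are stated and proved in Appendix B.

### A.1 Proofs in Section 4

**Proof of Proposition 1.** If $\mathbb P(W\ne0)<1/2$, then $\Theta(bW)=b\,\Theta(W)$ stays bounded as $b\to\infty$, so $\Theta(W)=0$.

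For general $W$, suppose $\mathbb P(W>v)<1/2$. Since $W\le v+(W-v)_+$, we get $\Theta(W)\le v$. In the same way, $\mathbb P(W<v)<1/2$ implies $\Theta(W)\ge v$. Hence $\Theta(W)$ lies between the lower and upper medians. ∎

### A.2 Proofs in Section 5

**Proof of Theorem 1.** The upper bounds follow from Theorems 2–4. The lower bounds share the following setup.

Let $\varphi$ be a symmetric $C^\infty$ density supported on $[-2,2]$, with $\varphi\le1/3$ everywhere and $\varphi=1/3$ on $[-1,1]$. Let $b$ be a $C^\infty$ function with $0\le b\le1$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$.

The variables $X_1$, the covariates $X_2,\dots,X_T\sim\varphi$, the fair coins $A_t$, and the noise $\nu\sim N(0,1)$ are independent. Write $\bar X_t=X_2+\dots+X_t$, with $\bar X_1=0$. In each construction, $\mathcal F_t$ consists of the stage-$t$ Q-functions that occur. They are bounded by a constant depending only on $T$.

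*Lower bound in (2).* Let $J=\lfloor k\rfloor$ and let $X_1$ be uniform on $\{1,\dots,J\}$. Put $w=\kappa^{1/(2s+T-1)}$ and $\epsilon=cw^s$, with $c$ small. For $\sigma\in\{0,1\}^J$, set
$$Y=\bar X_T+\epsilon A_1\sigma_{X_1}\prod_{r=2}^Tb(X_r/w)+\nu .$$
There are $2^J\le e^k$ such distributions.

For $0\le\theta\le\epsilon$, the map $x\mapsto x+\theta b(x/w)$ is increasing. Thus $X_{t+1}+\theta b(X_{t+1}/w)$ has median $\theta$, and backward induction gives
$$Q_t^*=\bar X_t+\epsilon A_1\sigma_{X_1}\prod_{r=2}^tb(X_r/w),\qquad\gamma_1(j)=\epsilon\sigma_j.$$
Assumption 2 holds by Lemma 3(a) for $t<T$, and the last residual is Gaussian.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the samples is at most $n\epsilon^2w^{T-1}/(2J)\le c^2\le1/2$. Lemma 4 gives risk at least $\epsilon/4$.

*First term in (1).* Use the same construction with $k=J=1$, and delete the factor $A_1$. Every regime is then $s$-regular and has value $\epsilon\sigma_1$, where $\epsilon\asymp n^{-s/(2s+T-1)}$. Lemma 4 applies again. The perturbation has height $cw^s$ and width $w$, so these Q-functions lie in a fixed Hölder ball of order $s$.

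*Second term in (1).* Take $X_1$ constant and $J=\lfloor e^k\rfloor-1\ge e^k/3$. Let $E_0,\dots,E_J$ be independent random signs. The signs $E_1,\dots,E_J$ are additional stage-$T$ covariates, and $E_0$ is unobserved. Put $w=\kappa^{1/(s+T)}$, $a(z)=(1-z)b(z)$, and
$$\tau=cw^{(s-1)/2}\prod_{r=2}^{T-1}b(X_r/w),\qquad\mu=w\tau\,a(X_T/w).$$
Under $\mathbb P_j$, for $0\le j\le J$, let $Y=\bar X_T+E_j\mu+\nu$. Treatments have no effect, so we omit $d$.

Under $\mathbb P_0$, the last residual is a symmetric mixture of two unit-variance Gaussians with bounded means. Hence Assumption 2 holds, $Q_t=\bar X_t$, and $\psi=0$.

Under $\mathbb P_j$ with $j\ge1$, we have $Q_T=\bar X_T+E_j\mu$. The increasing maps $z\mapsto z\pm\tau a(z)$ take the value $\tau^2$ at $z=\mp\tau$. By symmetry of $\varphi$, the conditional median of $X_T+E_j\mu$ given $S_{T-1}$ is therefore $w\tau^2$. Continuing backward as before,
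$$Q_t=\bar X_t+c^2w^s\prod_{r=2}^tb(X_r/w)^2\quad(t<T),\qquad\psi=c^2w^s .$$
Assumption 2 follows from Lemma 3(b) at stage $T-1$, and from Lemma 3(a) with $b^2$ at earlier stages. Each class has at most $J+1\le e^k$ elements.

The likelihood ratios are
$$d\mathbb P_j/d\mathbb P_0=1+E_j\tanh\{\mu(Y-\bar X_T)\}.$$
Under $\mathbb P_0$ their centered versions are orthogonal. They have common variance
$$v\le\mathbb P_0\{\mu^2(1+\mu^2)\}\le Cc^2w^{s+T}.$$
Choose $c$ so that $nv\le k/12$. By convexity of the exponential,
$$\chi^2\Big(\frac1J\sum_{j=1}^J\mathbb P_j^n,\ \mathbb P_0^n\Big)=\frac{(1+v)^n-1}J\le\frac{e^{k/12}-1}J\le\frac{e^k}{12J}\le\frac14 .$$
So the mixture and $\mathbb P_0^n$ are within total variation distance $1/2$, while their values differ by $c^2w^s$. The two risks of any estimator sum to at least $c^2w^s/2$.

*Lower bound in (3).* Let $\bar\alpha=\max(\alpha,T-1)$ and
$$\epsilon=(\kappa/2)^{1/(2+\bar\alpha)},\qquad w=\epsilon^{\bar\alpha/(T-1)}\le\epsilon .$$
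Then $w$ has the order claimed in (3). Take $X_1$ uniform on $J=\lfloor k\rfloor$ points, and let $D=\{X_2,\dots,X_T\in[0,w]\}$. For $\sigma\in\{0,1\}^J$, set
$$Y=\bar X_T-\sum_{t<T}(1-A_t)-\epsilon\,\mathbb 1_D\mathbb 1\{A_T\ne\sigma_{X_1}\}-\mathbb 1_{D^c}(1-A_T)+\nu .$$

Here $V_t^*=\bar X_t-\sum_{r<t}(1-A_r)$. The residuals are $X_2,\dots,X_T,\nu$, so $d^*$ is $s$-regular. All effects equal one, except that $|\gamma_T|=\epsilon$ on $D$. Since $\mathbb P(D)\le w^{T-1}\le\epsilon^\alpha$, Assumption 3 holds.

Let $\sigma,\sigma'$ differ only in coordinate $j$. The divergence between the samples is at most $n\epsilon^2w^{T-1}/(2J)\le1/2$. Fix any regime $d$, and write $R_t^\sigma=V_t^*-V_t^d\ge0$ under $\sigma$. We claim that
$$R_t^\sigma+R_t^{\sigma'}\ge8^{-(T-t)}w\quad\text{whenever }X_1=j\text{ and }X_2,\dots,X_t\in[0,w].\tag{6}$$

At $t=T$ the sum equals $\epsilon\ge w$. Suppose (6) holds at $t+1$, with right side $\delta$. Fix a history $h$ as in (6) and let $a=d_t(h)$. For one of the two distributions, say $\sigma$, we have $R_{t+1}^\sigma(h,a,x)\ge\delta/2$ on a subset of $[0,\delta/4]$ of length at least $\delta/8$.

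The inequality $x-R_{t+1}^\sigma(h,a,x)\le-\delta/8$ holds on this subset and also for all $x\le-\delta/8$. These two sets have total probability at least $1/2$. Hence
$$Q_t^d(h,a)-Q_t^*(h,a)=m\big(X_{t+1}-R^\sigma_{t+1}\mid S_t=(h,a)\big)\le-\delta/8,$$
which proves (6).

The regret is $J^{-1}\sum_jR_1^\sigma(j)$, so Lemma 4 gives the lower bound $8^{-(T-1)}w/4$. ∎

### A.3 Proofs in Section 6

**Proof of Theorem 2.** We must show that the risk is $O(w^s)$. The estimator is truncated, so we may assume that $w$ is below a small constant. Drop the superscript $d$ and write
$$\Delta_t=\hat V_t-V_t,\qquad\bar\Delta_t=[\Delta_t]_w,\qquad U_t=V_{t+1}-V_t .$$
Then $\Delta_{T+1}=0$ and $\hat U_t=U_t+\Delta_{t+1}-\Delta_t$.

Call the training sample and the previously processed observations the *past*. Given the past, $B_{t-1}$, $\bar h_t$ and $\Delta_t$ are functions of $H_t$. Given also $S_t$ with $I_t=1$, the variable $U_t$ satisfies Assumption 2. In particular,
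$$\mathbb E\{K_w(U_t)\mid\text{past},S_t\}\ge1/(2L)\quad\text{on }\{I_t=1\}.\tag{7}$$
This uses $K\ge0$ if $s\le2$, and the Lipschitz density if $s>2$. All bounds below are uniform over the processed observations.

*Step 1: Errors on the support of the weights.* Let $N_t=\{I_r=1\text{ and }|\hat U_r|\le w\text{ for all }r\le t\}$, with $N_0$ the whole space. Then $|B_t|\lesssim w^{-t}\mathbb 1_{N_t}$.

Since $\kappa\le w^{s+T}$ and $q_{t+1}\le1+T-t$ for $t<T$, Markov's inequality gives
$$\Pr(|\Delta_{t+1}|>w)\lesssim w^{s+t-1}.\tag{8}$$
For $t=T$ this is trivial. On $N_t$, either $|\Delta_{t+1}|>w$ or $|U_t-\Delta_t|\le2w$. The latter event has conditional probability $O(w)$, so induction yields
$$\Pr(N_t)\lesssim w^t.\tag{9}$$

Let $N$ be any event with $\Pr(N)\lesssim w^{t-1}$. Splitting at $|\Delta_t|=w^{(s+1)/2}$ gives
$$\mathbb E(\Delta_t^2\mathbb 1_N)\lesssim w^{s+t}+w^{s+T-(T-t)(s+1)/(2s)}\lesssim w^{s+t},\tag{10}$$
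because $s\ge1$. The dichotomy used for (9) also gives
$$\mathbb E(\bar\Delta_t^2\mathbb 1_{N_t})\lesssim w\,\mathbb E(\Delta_t^2\mathbb 1_{N_{t-1}})+w^2\Pr(|\Delta_{t+1}|>w)\lesssim w^{s+t+1}.\tag{11}$$

*Step 2: Linearization.* Define
$$e_t=\frac{\Delta_t^2+\Delta_{t+1}^2}{w^2}\mathbb 1\{|U_t|\le3w\}+\mathbb 1\{|\Delta_{t+1}|>w\}+\mathbb 1\{|\Delta_t|>w,\ |U_t|\le3|\Delta_t|\}.$$
For every number $h$ with $|h|\le w$,
$$|\rho_w(\hat U_t)-\rho_w(U_t)-K_w(\hat U_t)(\bar\Delta_{t+1}-\bar\Delta_t)|\lesssim e_t,\tag{12}$$
$$|h|\,|K_w(\hat U_t)-K_w(U_t)|\lesssim e_t+w^{-2}h^2\mathbb 1\{|U_t|\le3w\}.\tag{13}$$
To see this, note that both left sides are always $O(1)$, and consider three cases.

- If both errors are at most $w$ in absolute value, the left sides vanish for $|U_t|>3w$. Otherwise use Taylor's theorem and $|K_w'|\lesssim w^{-2}$.
- If $|\Delta_{t+1}|>w$, then $e_t\ge1$.
- If $|\Delta_{t+1}|\le w<|\Delta_t|$, then either $e_t\ge1$ or $|U_t|>3|\Delta_t|$. In the latter case $U_t$ and $\hat U_t$ lie on the same side of $[-w,w]$, and both left sides vanish.

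We next show that
$$\mathbb E(|B_{t-1}|I_te_t)\lesssim w^s.\tag{14}$$
It suffices to bound each term of $\mathbb E(\mathbb 1_{N_{t-1}}I_te_t)$ by $O(w^{s+t-1})$. The term containing $\Delta_t^2$ and the last indicator both have conditional mean $O(\Delta_t^2/w)$, so (10) applies. For the term containing $\Delta_{t+1}^2$, apply (10) at stage $t+1$ to the event $N_{t-1}\cap\{I_t=1,|U_t|\le3w\}$, which has probability $O(w^t)$. The remaining term is (8).

Define the oracle score $\xi^\circ=V_1+\sum_tB_{t-1}g_t\rho_w(U_t)$, using the same weights. By (10), $\mathbb E|\Delta_1-\bar\Delta_1|\le\mathbb E\Delta_1^2/w\lesssim w^s$. Thus (12), (14) and summation by parts give
$$\xi=\xi^\circ+\sum_{t=1}^Tz_t+\mathrm{rem},\qquad z_t=(B_{t-1}-B_t)\bar\Delta_t,\qquad\mathbb E|\mathrm{rem}|\lesssim w^s.\tag{15}$$

*Step 3: Balance.* Fix $t$ and write
$$(B_{t-1}-B_t)\bar h_t=B_{t-1}\bar h_t\{1-g_tK_w(U_t)\}+B_{t-1}\bar h_tg_t\{K_w(U_t)-K_w(\hat U_t)\}.$$
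The first term has nonpositive mean given the past and $H_t$. Indeed, $g_t=0$ when $B_{t-1}\bar h_t\le0$. Otherwise, positivity and (7) show that $g_tK_w(U_t)$ has conditional mean at least one.

By (13) and (14), the second term has mean at most $Cw^s+C\,\mathbb E(|B_{t-1}|\bar h_t^2)/w$, where $C$ does not depend on $\lambda$ or $\eta$. Take $\lambda\ge C$. Since $|y_t(h)|\lesssim\eta(1+\lambda)$, we can then choose $\eta$ so that $|y_t(h)|\le1/2$ always, and the masses stay positive.

Put $\eta_t=\eta w^{t-1}$, and let $\bar y_t$ be the mass-weighted average of $y_t(h)$. The weighted average of $h^2$ is at least $\bar h_t^2$, so
$$\mathbb E\bar y_t\le C\eta_tw^s.\tag{16}$$

Index the processed observations by $i=1,\dots,n'$, where $n'\asymp n$. Observation $i$ multiplies the total mass by $1+\bar y_{t,i}$, and no single mass exceeds the total. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, every $h\in\mathcal H_t$ satisfies
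$$\sum_i\{y_{t,i}(h)-y_{t,i}(h)^2\}\le\log(2e^k)+\sum_i\bar y_{t,i}.$$

Because $Q_t\in\mathcal F_t$, both $\bar\Delta_t$ and $-\bar\Delta_t$ belong to $\mathcal H_t$. With $p_t=\lambda|B_{t-1}|\bar\Delta_t^2/w$, we obtain
$$\Big|\sum_iz_{t,i}\Big|\le\frac{\log(2e^k)+\sum_i\bar y_{t,i}}{\eta_t}+\sum_i\{p_{t,i}+2\eta_t(z_{t,i}^2+p_{t,i}^2)\}.$$
By (10), $\mathbb Ep_t\lesssim w^s$, and also $\eta_tp_t\lesssim1$. By (10) and (11), $\mathbb Ez_t^2\lesssim w^{s+1-t}$. Together with (16), these give
$$\mathbb E\Big|\frac1{n'}\sum_iz_{t,i}\Big|\lesssim\kappa w^{1-t}+w^s\lesssim w^s.\tag{17}$$

*Step 4: The oracle score.* By (9), $\mathbb E|B_{t-1}|\lesssim1$ and $\mathbb E(\xi^\circ)^2\lesssim w^{1-T}$. By (5) with $v=0$,
$$\mathbb E\big|\mathbb E(\xi^\circ\mid\text{past})-\psi_d\big|\lesssim w^s.$$
The conditionally centered oracle scores are martingale differences. Hence
$$\mathbb E\Big|\frac1{n'}\sum_i\xi_i^\circ-\psi_d\Big|\lesssim w^s+(nw^{T-1})^{-1/2}\lesssim w^s.$$
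Combining this with (15) and (17) proves the theorem. ∎

### A.4 Proofs in Section 7

**Proof of Theorem 3.** Fix $t$ and condition on the folds used at later stages. Let $q=q_t$, and let $f^\circ\in\mathcal F_t$ minimize $\|f-Q_t\|_q$. For $g\in\mathcal F_t$, define the following functions of $S_t$:
$$u=|f^\circ-g|,\qquad e=|f^\circ-Q_t|,\qquad v=(f^\circ+g)/2-Q_t.$$
Put $U=V_{t+1}-Q_t$ and $\Delta=\hat V_{t+1}-V_{t+1}$. Then
$$\Lambda_t(f^\circ,g)=\operatorname{sign}(f^\circ-g)\,u^{q-1}\rho_{w(u)}(U-v+\Delta).$$

First consider this expression with $\Delta$ replaced by zero. If $e\le u/4$, then $|v|\ge u/4$ and $v$ has sign opposite to $f^\circ-g$. By (4) and (5), the conditional mean given $S_t$ is at least
$$u^{q-1}\{u/(8L^3)-Cc_0u\}\ge u^q/(16L^3)$$
when $c_0$ is small. If $e>u/4$, then $|v|\le3e$, and (5) shows that the conditional mean is $O(e^q)$. In both cases it is at least $u^q/(16L^3)-Ce^q$.

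Next we bound the change caused by $\Delta$, which is zero when $t=T$. Fix a small constant $\theta>0$. On $\{|\Delta|\le\theta u\}$, the change is at most
$$u^{q-1}\int_{-\theta u}^{\theta u}|K_{w(u)}(U-v+x)|\,dx.$$
The density of $U$ is at most $L$, so this has conditional mean at most $2\theta Lu^q\int|K|$. On $\{|\Delta|>\theta u\}$, the change is at most
$$Cu^{q-1}|\Delta|/w(u)\lesssim u^{q-1-1/s}|\Delta|\lesssim|\Delta|^{q_{t+1}},$$
since $q-1/s=q_{t+1}\ge2$. Taking $\theta$ small gives
$$\mathbb P\Lambda_t(f^\circ,g)\ge c\|f^\circ-g\|_q^q-C\|f^\circ-Q_t\|_q^q-C\|\Delta\|_{q_{t+1}}^{q_{t+1}},$$
where the last term is absent for $t=T$.

Also, $|\Lambda_t|\lesssim u^{q-1}$. Since $q\ge2$ and $u\le2L$, it follows that $\mathbb P\Lambda_t(f^\circ,g)^2\lesssim\|f^\circ-g\|_q^q$. Lemma 1 and the triangle inequality now yield
$$\mathbb E\|\hat Q_t-Q_t\|_q^q\lesssim\kappa+\|f^\circ-Q_t\|_q^q+\mathbb E\|\Delta\|_{q_{t+1}}^{q_{t+1}}.$$

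For either update in Step 3, $|\hat V_t-V_t|\le\max_a|\hat Q_t-Q_t|(\cdot,a)$. Positivity gives $\|\hat V_t-V_t\|_q^q\le L\|\hat Q_t-Q_t\|_q^q$, and backward induction completes the proof.

For the variant in Remark 1, (5) holds with no remainder. The change on $\{|\Delta|\le\theta u\}$ is at most $u^{q-1}\mathbb 1\{|U-v|\le\theta u\}$. On the complement it is at most $u^{q-1}\lesssim|\Delta|^{q-1}$. These give the same bounds when $s=1$. ∎

**Proof of Theorem 4.** Use the notation of Lemma 2 with $d=\hat d$, conditionally on the data. A wrong decision requires $|\gamma_t|\le|\hat\gamma_t-\gamma_t|$, so $\ell_t\le|\hat\gamma_t-\gamma_t|$.

Put $j=T-t$. The errors are bounded and $q_t\le2+j$, so Theorem 3 and positivity give $\mathbb E\ell_t^{2+j}\lesssim\kappa$. Splitting at $\ell_t=u$ and using Assumption 3,
$$\mathbb E\ell_t^{p+j}\lesssim u^{p+j+\alpha}+\kappa u^{p-2}.$$
At $u=\kappa^{1/(2+\alpha)}\le1$, the right side is $O(\kappa^{(p+\alpha)/(2+\alpha)})$.

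For $t<T$, Lemma 2 gives
$$\mathbb ER_t^{p+T-t}\lesssim\mathbb E\ell_t^{p+T-t}+\mathbb ER_{t+1}^{p+T-t-1}.$$
Since $R_T=\ell_T$, we conclude that $\mathbb ER_1^{p+T-1}\lesssim\kappa^{(p+\alpha)/(2+\alpha)}$. The expected regret is $\mathbb ER_1$, and Jensen's inequality finishes the proof. ∎

**Proof of Theorem 5.** *Upper bound.* Median regression is the selection rule of Lemma 1 with
$$\Lambda(f,g)=|\hat V_{t+1}-g|-|\hat V_{t+1}-f|.$$
Condition on the later folds. Let $\tilde G$ be the conditional distribution function of $\hat V_{t+1}-Q_t^*$ given $S_t$, and let $\delta^2$ be the conditional mean of $(\hat V_{t+1}-V_{t+1}^*)^2$. The density bound and Markov's inequality give
$$\sup_v|\tilde G(v)-G(v)|\le\inf_{\theta>0}(L\theta+\delta^2/\theta^2)\lesssim\delta^{2/3}.$$

With $u=|g-Q_t^*|$, the conditional mean of $\Lambda(Q_t^*,g)$ is
$$\int_0^{g-Q_t^*}\{2\tilde G(v)-1\}\,dv\ \ge\ cu^2-Cu\delta^{2/3}\ \ge\ cu^2/2-C\delta^{4/3},$$
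by (4). Also $|\Lambda(Q_t^*,g)|\le u$. Lemma 1, Jensen's inequality and positivity give
$$\mathbb E\|\hat Q_t-Q_t^*\|_2^2\lesssim\kappa+\big(\mathbb E\|\hat Q_{t+1}-Q_{t+1}^*\|_2^2\big)^{2/3},$$
with no second term at $t=T$. Hence $\mathbb E\ell_t^2\lesssim\kappa^{(2/3)^{T-t}}$.

Lemma 2 with $p=2$ gives $\mathbb ER_t^2\lesssim\mathbb E\ell_t^2+(\mathbb ER_{t+1}^2)^{2/3}$. Therefore $\mathbb ER_1^2\lesssim\kappa^{2\beta_T}$, as required.

*Lower bound.* Use the variables of Appendix A.2, with $X_1$ constant. Define
$$\epsilon_T=n^{-1/2}/8,\qquad\epsilon_{t-1}=\epsilon_t^{2/3}/8 .$$
All these numbers are at most $1/8$, and $\epsilon_1\asymp n^{-\beta_T}$. Let
$$Y=\bar X_T-\epsilon_1A_1/2+\nu,\qquad\text{so that}\qquad Q_t^*=\bar X_t-\epsilon_1A_1/2 .$$
This distribution satisfies Assumption 2. Take $\mathcal F_t=\{Q_t^*,f_t\}$, where $f_t=Q_t^*+A_1D_t$ and
$$D_1=\epsilon_1,\qquad D_t=\epsilon_t+8\epsilon_{t-1}\mathbb 1\{|X_t|\le4\epsilon_{t-1}\}\quad(t\ge2).$$
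Since $\epsilon_{t-1}^3=\epsilon_t^2/512$, we have $\mathbb PD_t^2\le3\epsilon_t^2$.

At stage $T$, compare the true law with the law under which $Y=f_T+\nu$. The divergence between the samples is at most $3n\epsilon_T^2/2\le1/2$, so the two probabilities of incorrect selection sum to at least $1/2$. The reflection $Y\mapsto f_T+Q_T^*-Y$ exchanges the two laws and the two empirical losses, so these probabilities are equal. Thus $f_T$ is selected with probability at least $1/4$.

Now let $t<T$ and suppose $f_{t+1}$ was selected. It does not depend on $A_{t+1}$, so $\hat V_{t+1}=f_{t+1}$. On $\{A_1=1\}$ we have $\hat V_{t+1}-Q_t^*=X_{t+1}+D_{t+1}$, and hence
$$\tilde G(v)\le\tfrac12-\tfrac43\epsilon_t\quad(v<4\epsilon_t),\qquad\tilde G(v)\le\tfrac12+\tfrac13v\quad(v\ge0).$$
The mean absolute loss of $f_t$ minus that of $Q_t^*$ is therefore
$$\frac12\,\mathbb P\int_0^{D_t}\{2\tilde G(v)-1\}\,dv\le\frac12\Big(-\frac83\epsilon_t^2+\frac13\mathbb PD_t^2\Big)\le-\frac56\epsilon_t^2 .$$
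The loss difference has variance at most $3\epsilon_t^2$. By Chebyshev's inequality, $f_t$ is selected except with probability $O(1/(n\epsilon_t^2))=o(1)$.

So $f_1$ is selected with probability at least $1/4-o(1)$. The learned regime then assigns $A_1=1$ and has regret $\epsilon_1/2$. ∎

## Appendix B: Auxiliary Lemmas

The first lemma is a standard type of bound for selection by pairwise comparisons.

**Lemma 1.** Let $|\mathcal F|\le e^k$, and let $\Lambda(f,g)=-\Lambda(g,f)$ be functions of $Z$ bounded by $C_1$. Suppose that for some $f^\circ\in\mathcal F$, some $\beta\ge0$ and numbers $M(g)\ge0$,
$$\mathbb P\Lambda(f^\circ,g)\ge2M(g)-\beta,\qquad\mathbb P\Lambda(f^\circ,g)^2\le C_1M(g)\qquad\text{for all }g\in\mathcal F.$$
Then any minimizer $\hat g$ of $\max_f\mathbb P_n\Lambda(f,g)$ satisfies $\mathbb EM(\hat g)\le2\beta+4C_1k/n$.

*Proof.* Let $\zeta=\max_g\{(\mathbb P-\mathbb P_n)\Lambda(f^\circ,g)-M(g)\}$ and $\theta=1/(2C_1)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
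$$\mathbb Ee^{n\theta\zeta}\le\sum_g\exp\{n(\theta^2C_1-\theta)M(g)\}\le e^k.$$
Hence $\mathbb E\zeta\le2C_1k/n$.

For every $g$ we have $\mathbb P_n\Lambda(f^\circ,g)\ge M(g)-\beta-\zeta$. By antisymmetry, $\max_f\mathbb P_n\Lambda(f,f^\circ)\le\beta+\zeta$. The definition of $\hat g$ then gives $\mathbb P_n\Lambda(f^\circ,\hat g)\le\beta+\zeta$, so $M(\hat g)\le2(\beta+\zeta)$. ∎

**Lemma 2.** Suppose Assumption 1 holds and $d^*$ is $1$-regular. For any regime $d$, define
$$R_t=V_t^*-V_t^d,\qquad\ell_t=|\gamma_t|\mathbb 1\{d_t\ne d_t^*\},\qquad W_t=(Q_t^*-Q_t^d)(H_t,d_t(H_t)).$$
Then $R_t=\ell_t+W_t$ and $W_T=0$. For $t<T$ and $0\le p\le T$, with the convention $x^0=\mathbb 1\{x>0\}$,
$$\mathbb PW_t^{p+1}\lesssim\mathbb PR_{t+1}^p .$$

*Proof.* The identities follow from the definitions. Let $W=(Q_t^*-Q_t^d)(S_t)$. Since $Q_T^d=Q_T^*$ and medians preserve bounds, $0\le W\le2L$.

Put $U=V_{t+1}^*-Q_t^*$. The conditional median of $U-R_{t+1}$ is $-W$, so
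$$\tfrac12\le\mathbb P(U-R_{t+1}\le-W\mid S_t)\le G(-W/2)+\mathbb P(R_{t+1}>W/2\mid S_t).$$
By (4), the last probability is at least $W/(4L^3)$. Thus $W^{p+1}\lesssim\mathbb P(R_{t+1}^p\mid S_t)$. Take expectations and use positivity. ∎

**Lemma 3.** Let $X\sim\varphi$, let $E$ be an independent random sign, and let $a\in C^\infty$ vanish outside $[-1,1]$. There are constants $c$ and $L_0$, depending only on $(a,s,\varphi)$, such that the following holds for $0<w\le1$. After centering at its median, each of these variables satisfies conditions 1 and 2 of Assumption 2 with constant $L_0$:

(a) $X+w\tau a(X/w)$, if $|\tau|\le cw^{s-1}$;

(b) $X+Ew\tau a(X/w)$, if $\tau^2\le c^2w^{s-1}$.

*Proof.* For $|\tau|\le c$, the map $z\mapsto z+\tau a(z)$ is increasing. Write its inverse as $z\mapsto z+\Gamma(\tau,z)$. The function $\Gamma$ is jointly smooth, and it vanishes if $\tau=0$ or $|z|\ge1$. Hence each $z$-derivative of $\Gamma(\tau,\cdot)$ is $O(|\tau|)$, and each $z$-derivative of its even part $\{\Gamma(\tau,\cdot)+\Gamma(-\tau,\cdot)\}/2$ is $O(\tau^2)$.

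Since $\varphi=1/3$ on $[-w,w]$, the distribution function in (a) is
$$\int_{-\infty}^y\varphi+\frac w3\,\Gamma(\tau,y/w).$$
In (b), $\Gamma$ is replaced by its even part. In either case the $j$th derivative of the added term is $O(cw^{s-j})$ for $j\le r+1$.

The derivatives up to order $r$ are therefore bounded. The increments of the $r$th derivative of the added term are at most
$$C\min\{w^{s-r},\ w^{s-r-1}|u-v|\}\le C|u-v|^{s-r}.$$
For small $c$, the density is at most one everywhere and at least $1/6$ on $[-1,1]$, and the median lies in $[-1/2,1/2]$. ∎

**Lemma 4 (Assouad; see Tsybakov, 2009, Chapter 2).** Suppose the loss under $\sigma\in\{0,1\}^J$ is $J^{-1}\sum_j\ell_j(\sigma,\cdot)$, with $\ell_j\ge0$. Whenever $\sigma,\sigma'$ differ only in coordinate $j$, suppose that $\ell_j(\sigma,\cdot)+\ell_j(\sigma',\cdot)\ge\delta$ and $\mathrm{KL}(\mathbb P_\sigma^n,\mathbb P_{\sigma'}^n)\le1/2$. Then every procedure has maximum risk at least $\delta/4$.

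*Proof.* By Pinsker's inequality, each such pair is within total variation distance $1/2$. Hence $\mathbb E_\sigma\ell_j(\sigma,\cdot)+\mathbb E_{\sigma'}\ell_j(\sigma',\cdot)\ge\delta/2$. Average over $\sigma$ and $j$. ∎
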